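# Dynamic Collective Choice: Which Splits Are Socially Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic collective choice model of Salhab, Le Ny and Malhamé, linear agents coupled through their mean split between $l$ destinations. We determine how the socially optimal split of a large population, assumed unique, can vary with the set of open destinations. If the state dimension exceeds $6l$, and the heterogeneous population and the destinations are arbitrary, the answer depends only on the sign of a coupling matrix $L$. For $L=0$, the possible splits are those of random utility models. For a nonzero $L\succeq0$, they are exactly those satisfying an acyclicity condition and a consistency condition. For every other $L$, acyclicity is the only restriction. As the dimension and the coupling vary, non-cooperative populations with unique equilibria produce exactly the consistent splits. Finally, for every nonzero $L$ in dimension at least three, arbitrary strictly positive shares, prescribed separately for each set of open destinations, are socially optimal for a single population.

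## I. Introduction

A discrete choice model predicts how a population divides itself between the alternatives of a menu. In the random utility models associated with McFadden [2], each individual ranks the alternatives and takes the best one available. This links the shares observed on different menus, through inequalities that Falmagne [3] proved to be necessary and sufficient. The simplest one says that a new alternative cannot increase the share of an old one. Its violation is known as the decoy effect [4].

Choices may also be socially influenced, as in the static model of Brock and Durlauf [5]. Salhab, Le Ny and Malhamé [1] introduced a dynamic cooperative model, motivated by a swarm of robots choosing between several sites. Each agent pays for its effort, for its final distance to a site, and for its deviation from $Z\bar x$, where $\bar x$ is the mean state. Their mean field strategies are asymptotically socially optimal under the assumption that
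$$L=Z^TZ-Z-Z^T$$
is positive semidefinite. They also show numerically that cooperative and non-cooperative populations can split very differently.

We ask what this model predicts as a discrete choice model. An observer opens and closes sites, and records only the fraction of the swarm that arrives at each one. Which records are compatible with social optimality? Can they reveal the sign of $L$, or a lack of cooperation?

Our main contribution is an exact answer when the state dimension satisfies $n>6l$, where $l$ is the number of sites. A record is *acyclic* if the preferences that it reveals between splits have no cycle. It is *consistent* if closing unused sites changes nothing, and two menus with the same split keep that split when merged. As the population and the sites vary, the records of uniquely determined optimal splits are exactly the following (Theorem 7).

| Coupling | Possible records |
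|---|---|
| $L=0$ | random utility |
| $L\succeq0$, $L\ne0$ | acyclic and consistent |
| $L$ has a negative eigenvalue | acyclic |

Non-cooperative populations with unique equilibria produce exactly the consistent records, when $n$ and $Z$ may vary (Theorem 9). Thus the assumption $L\succeq0$ of [1] selects precisely the records that both a planner and selfish agents can produce.

If all the recorded shares are positive, there is no restriction at all, for any $L\neq0$ and $n\ge3$ (Theorem 8). In all our constructions, the agents are controllable and end arbitrarily close to their sites. The cooperative constructions also determine the exact social optimum of large finite populations.

Related work on dynamic collective choice treats Nash equilibria [6], social optima under congestion [7] and symmetry breaking [8]. To our knowledge, it does not characterize the dependence on the menu. In choice theory, Machina [9], Cerreia-Vioglio et al. [10] and Fudenberg et al. [11] study a single decision maker who optimizes over lotteries. Acyclicity conditions are standard there, and such models are known to be more general than random utility [10], [12]. Our consistency conditions are analogues of those of Sen [13]. At the level of supports, they describe the interval partitions that arise from violator spaces [14], [15].

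The necessity of these conditions is elementary, and the new part is their sufficiency. In [9]–[12], the objective on lotteries is chosen directly. Here it must emerge from one population of linear agents, whose only interaction is a prescribed quadratic function of their mean. The result is therefore an aggregation theorem in the spirit of Sonnenschein, Mantel and Debreu [16].

Section II defines the model, and Section III proves the necessary conditions. Section IV realizes each admissible record in a static problem. Section V transfers these problems to the dynamic model and proves the main results. Section VI gives examples, and Section VII concludes.

## II. Mathematical Model

We use the model of [1], except that only the destinations $p_j\in\mathbb R^n$ with $j$ in a *menu* $S$ are open. A menu is a nonempty subset of $[l]=\{1,\dots,l\}$. Agent $i\in[N]$ has dynamics $\dot x_i=A_ix_i+B_iu_i$ and cost
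$$J_i=\int_0^T\Big\{\frac q2|x_i-Zx^{(N)}|^2+\frac{r_i}2|u_i|^2\Big\}dt+\min_{j\in S}\frac{M_{ij}}2|x_i(T)-p_j|^2,\tag{1}$$
where $x^{(N)}$ is the average state and $q,r_i,M_{ij}>0$. The social cost is $J_{soc}=\sum_iJ_i$. The number of inputs is unrestricted. We write $\|\cdot\|$ and $(\cdot\mid\cdot)$ for the norm and inner product of $L_2[0,T]$.

A *population* is a joint law of the initial state $x^0$ and the parameters $\theta=(A,B,r,M_1,\dots,M_l)$, with $\mathbb E|x^0|^2<\infty$ and $\theta$ in a compact set of admissible values. This includes the limiting laws $\mathbb P_0\times\mathbb P_\theta$ of [1] and the empirical laws of finite groups.

A *plan* for $S$ is a joint law of $(x^0,\theta)$, a destination $j\in S$ and a control $u$, with $\mathbb E\|u\|^2<\infty$. In particular, plans may randomize. The *split* of a plan is the law of $j$, and its mean path is $\bar x=\mathbb Ex$. Expanding (1) gives the per agent social cost
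$$J=\mathbb E\,K_j(u)+\frac q2(\bar x\mid L\bar x),\qquad K_j(u)=\frac q2\|x\|^2+\frac r2\|u\|^2+\frac{M_j}2|x(T)-p_j|^2.\tag{2}$$
A plan is *optimal* if it minimizes $J$ among the plans for $S$.

For a path $y\in L_2$, let
$$V_j(y)=\min_u\{K_j(u)+q(y\mid x)\}.$$
Denote the unique minimizer by $u_j(y)$ and its trajectory by $x_j(y)$. Both are affine in $(x^0,y)$ and continuous in $\theta$. A plan is a *best response* to $y$ in $S$ if, almost surely, $j$ minimizes $V_j(y)$ over $S$ and $u=u_j(y)$. An *equilibrium* of the non-cooperative mean field game is a plan that is a best response to $-Z\bar x$.

**Definition 1.** A *split function* $\lambda$ assigns to each menu $S$ a probability vector $\lambda(S)\in\mathbb R^l$ whose support $\sigma(S)$ lies in $S$.

A population *generates $\lambda$ cooperatively* if every menu $S$ has an optimal plan, and all its optimal plans have split $\lambda(S)$. It *generates $\lambda$ non-cooperatively* if every menu $S$ has exactly one equilibrium, and its split is $\lambda(S)$.

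**Definition 2.** A split function $\lambda$ is:

- *of random utility type* if, for some random strict ranking of $[l]$, each $\lambda(S)$ is the law of the top element of $S$;
- *acyclic* if there are no menus $S_1,\dots,S_k,S_{k+1}=S_1$ with $\sigma(S_{i+1})\subseteq S_i$ and $\lambda(S_{i+1})\ne\lambda(S_i)$ for all $i\le k$;
- *positive* if $\sigma(S)=S$ for all $S$;
- *consistent* if it has the contraction and expansion properties
$$\sigma(S)\subseteq S'\subseteq S\ \Longrightarrow\ \lambda(S')=\lambda(S),\tag{C}$$
$$\lambda(S)=\lambda(S')\ \Longrightarrow\ \lambda(S\cup S')=\lambda(S).\tag{E}$$

Acyclicity implies (C), because a violation of (C) is a cycle of length two. Positive split functions are both acyclic and consistent.

## III. Necessary Conditions

Consider two plans with costs $J,\hat J$, mean paths $\bar x,\hat x$ and expectations $\mathbb E,\hat{\mathbb E}$. With $y=L\hat x$, equation (2) gives
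$$J-\hat J=(\mathbb E-\hat{\mathbb E})\big[K_j(u)+q(y\mid x)\big]+\frac q2\big(\bar x-\hat x\mid L(\bar x-\hat x)\big).\tag{3}$$
This is the limiting form of a decomposition in [1], whose mean field strategies are the best responses to $L\bar x$.

**Lemma 1.** *An optimal plan is a best response to $L\bar x$. If $L\succeq0$, the converse holds.*

*Proof.* Suppose that a plan with mean path $\hat x$ is not a best response to $L\hat x$. Mix it with a best response, giving the latter weight $\epsilon$. The first term in (3) is a negative multiple of $\epsilon$, and the second is $O(\epsilon^2)$. Hence the plan is not optimal. For the converse, both terms in (3) are nonnegative. ∎

**Theorem 2.** *A cooperatively generated split function is acyclic. It is also consistent if $L\succeq0$, and of random utility type if $L=0$. A non-cooperatively generated split function is consistent.*

*Proof.* Let $J^*(S)$ be the optimal cost. If $\sigma(S')\subseteq S$, an optimal plan for $S'$ is a plan for $S$, so $J^*(S)\le J^*(S')$. In case of equality it is optimal for $S$, and then $\lambda(S)=\lambda(S')$. Thus $J^*$ would increase strictly along a cycle, which proves acyclicity.

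Let $L\succeq0$ and $\lambda(S)=\lambda(S')$. By the preceding inequality, $J^*(S)=J^*(S')$, and one plan is optimal for both menus. It is a best response to $L\bar x$ in $S$ and in $S'$, hence in $S\cup S'$. Lemma 1 gives (E).

If $L=0$, the optimal plans are the best responses to $0$. A tie $V_j(0)=V_k(0)$ of positive probability would give two optimal splits for $\{j,k\}$. So the numbers $V_j(0)$ define the required random ranking.

Finally, the equilibrium for $S$ is an equilibrium for each $S'$ with $\sigma(S)\subseteq S'\subseteq S$, which gives (C). If $\lambda(S)=\lambda(S')$, the equilibria for $S$ and $S'$ both equal the one for $\sigma(S)$. This plan is then a best response to $-Z\bar x$ in $S\cup S'$, which gives (E). ∎

## IV. Static Choice Problems

### A. Types and Profiles

Consider finitely many types $\tau$, with masses $m_\tau>0$ summing to one. A *profile* $\pi$ gives each type a probability vector $\pi_\tau$ on $[l]$, and its split is $\sum_\tau m_\tau\pi_\tau$. A map $f$ from types to destinations defines a *pure* profile, also denoted by $f$. For an array $g=(g_{\tau j})$, put
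$$\langle g,\pi\rangle=\sum_{\tau,j}m_\tau g_{\tau j}\pi_{\tau j},\qquad \delta(\pi,f)=\sum_\tau m_\tau(1-\pi_{\tau f(\tau)}).$$
A function $F$ on profiles *implements* $\lambda$ if there are pure profiles $f_S$ with splits $\lambda(S)$, and $\kappa>0$, such that
$$F(\pi)-F(f_S)\ge\kappa\,\delta(\pi,f_S)\quad\text{for all $S$ and all $\pi$ supported in $S$.}\tag{4}$$

We use objectives of the form
$$F_\pm(\pi)=\langle c,\pi\rangle\pm\tfrac12|\langle\phi,\pi\rangle|^2,$$
where the $c_{\tau j}$ are numbers and the $\phi_{\tau j}$ are vectors. We call the coordinates of these vectors *channels*, and say that type $\tau$ *emits* $\phi_{\tau j}$ when it chooses $j$. The objective is *sparse* if each $\phi_{\tau j}$ has at most three nonzero coordinates. Sparsity will keep the state dimension linear in $l$.

There are two simple criteria for (4).

- For the convex function $F_+$, it suffices that, for each type, $f_S(\tau)$ be the unique minimizer over $S$ of the *marginal cost* $c_{\tau j}+\phi_{\tau j}^T\langle\phi,f_S\rangle$. This follows from the gradient inequality.
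- For the concave function $F_-$, it suffices that $f_S$ be the unique minimizer among the pure profiles supported in $S$. Indeed, let the types draw destinations independently from $\pi$. The resulting pure profile differs from $f_S$ with probability at least $\delta(\pi,f_S)$, and Jensen's inequality applies.

Now let $\lambda$ satisfy (C). We call the sets $\sigma(S)$ *bases*, and denote their number by $d$. Every singleton is a base, and $\lambda(S)=\lambda(\sigma(S))$.

Take as types all families $\tau=(\tau_D)_D$ that select one element $\tau_D$ from each base $D$, with masses
$$m_\tau=\prod_D\lambda_{\tau_D}(D).$$
Under these masses, the $\tau_D$ are independent. The pure profile $\pi^D:\tau\mapsto\tau_D$ has split $\lambda(D)$.

The $\pi^D$ are linearly independent. In a vanishing combination, changing only $\tau_D$ shows that the coefficient of a non-singleton $D$ is zero, and the remaining profiles have disjoint supports. Consequently, an array $g$ can be chosen with arbitrary values of $\langle g,\pi^D\rangle$.

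If $\lambda$ is acyclic, so is the relation that places $\sigma(S)$ before every other base contained in $S$. We can then number the bases by distinct positive integers $v_D$ with
$$v_{\sigma(S)}<v_D\quad\text{whenever }D\subseteq S,\ D\neq\sigma(S).\tag{5}$$
In particular, $v_D<v_{\{j\}}$ if $j\in D$ and $|D|\ge2$.

### B. The Concave Case

**Lemma 3.** *Every acyclic split function is implemented by a sparse objective $F_-$.*

*Proof.* Let $W$ be the span of the $\pi^D$. We first find the pure profiles in $W$. The argument is the familiar one for Boolean functions of degree one; see [17].

Let $\pi=\sum_Ds_D\pi^D$ be pure. If $s_D=0$ for all non-singletons, then $\pi=\pi^{\{j\}}$ for some $j$. Otherwise, fix a non-singleton $D$ with $s_D\ne0$. For types $\tau,\tau'$ that differ only at $D$,
$$\pi_\tau-\pi_{\tau'}=s_D(\pi^D_\tau-\pi^D_{\tau'}).$$
All four vectors are coordinate vectors. Hence either $s_D=1$ and $\pi=\pi^D$, or $s_D=-1$ and $\pi_\tau=\pi^D_{\tau'}$ for all such pairs. The second case forces $D=\{i,j\}$ and $\pi=\pi^{\{i\}}+\pi^{\{j\}}-\pi^D$.

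Choose $c$ with $\langle c,\pi^D\rangle=v_D$ for all $D$. A profile of the last kind uses both elements of $D$ and has value $v_{\{i\}}+v_{\{j\}}-v_D>v_D$. By (5), $\pi^{\sigma(S)}$ is therefore the unique minimizer of $\langle c,\cdot\rangle$ among the pure profiles in $W$ supported in $S$.

Let $\psi^1,\dots,\psi^d$ be an orthonormal basis of $W$ for $\langle\cdot,\cdot\rangle$, and put
$$F(\pi)=\epsilon\langle c,\pi\rangle-\tfrac12\sum_k\langle\psi^k,\pi\rangle^2.$$
A pure profile has norm one, so the sum is at most one, with equality exactly on $W$. For small $\epsilon>0$, $\pi^{\sigma(S)}$ is thus the unique pure minimizer of $F$ supported in $S$, for every $S$.

To obtain sparsity, replace $\tau$ by $d$ copies $(\tau,k)$ of equal mass. On choosing $j$, copy $(\tau,k)$ pays $\epsilon c_{\tau j}$. It emits $d\psi^k_{\tau j}$ in channel $k$ and $\Lambda/m_\tau$ in a new channel $(\tau,j)$. The objective becomes
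$$\tilde F(\pi)-\frac{\Lambda^2}2\sum_\tau\Big|\frac1d\sum_k\pi_{(\tau,k)}\Big|^2,$$
where $\tilde F$ does not depend on $\Lambda$, and equals $F$ when the copies of each type agree. Among pure profiles, the last sum is maximal exactly when they agree. For large $\Lambda$, the concave criterion applies. ∎

### C. The Convex Case

Let $\lambda$ be consistent, and let $\hat D$ be the union of the menus $S$ with $\sigma(S)=D$. By (C) and (E), $\sigma(S)=D$ if and only if $D\subseteq S\subseteq\hat D$. Applying this to $S=D\cup D'$ gives
$$D'\subseteq\hat D\ \text{ and }\ D\subseteq\hat D'\ \Longrightarrow\ D=D'.\tag{6}$$
In particular, if $j\in D'\subseteq\hat D$ and $D'\ne D$, then $\{j\}\ne D$.

As in Afriat's theorem [18], we first construct marginal costs that support the observed choices, and then an objective that has these marginal costs.

**Lemma 4.** *Let $\lambda$ be consistent. Let $\rho$ be a matrix indexed by the bases, with zero diagonal and nonzero off-diagonal entries, such that*
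$$0<\rho_{DD'}\le\rho_{D\{j\}}\quad\text{whenever }j\in D'\subseteq\hat D,\ D'\ne D.\tag{7}$$
*Suppose that $R=\rho+b\mathbf 1^T$ is invertible, where $b\in\mathbb R^d$. Then there are $\phi_{\tau j}\in\mathbb R^d$ such that, for all $D$ and $\tau$, the unique minimizer of $\phi_{\tau j}^TR^{-1}\langle\phi,\pi^D\rangle$ over $j\in\hat D$ is $\tau_D$.*

*Proof.* Fix $D$. For each non-singleton base $D'$, choose numbers $\eta_{D'j}$, $j\in D'$, such that
$$\sum_{j\in D'}\lambda_j(D')\,\rho_{D\{j\}}\,\eta_{D'j}=\rho_{DD'},\tag{8}$$
in the following way.

- If $D'=D$, take $\eta_{D'j}=0$.
- If $D'\subseteq\hat D$ and $D'\ne D$, take $\eta_{D'j}=\rho_{DD'}/\rho_{D\{j\}}\in(0,1]$.
- Otherwise, pick $j^*\in D'\setminus\hat D$, take $\eta_{D'j}=1$ for $j\ne j^*$, and solve (8) for $\eta_{D'j^*}$. This is possible because $\rho_{D\{j^*\}}\ne0$.

Define
$$h_{D'j}(\tau)=\begin{cases}\eta_{D'j},&\tau_{D'}=j,\\[2pt] \dfrac{1-\eta_{D'j}\lambda_j(D')}{1-\lambda_j(D')},&\tau_{D'}\ne j,\end{cases}\qquad\quad g^D_{\tau j}=\rho_{D\{j\}}\prod_{D'\ni j,\ |D'|\ge2}h_{D'j}(\tau).$$
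For fixed $j$, the factors are independent and have mean one. Hence $\langle g^D,\pi^{D'}\rangle=\rho_{DD'}$ for every $D'$, directly for singletons and by (8) for the other bases.

Let $j\in\hat D$. All factors with $D'\ne D$ are positive. The factor with $D'=D$, if present, is zero when $\tau_D=j$ and positive otherwise. Also, $\rho_{D\{j\}}$ is zero when $D=\{j\}$ and positive otherwise. So $g^D_{\tau j}$ vanishes at $j=\tau_D$ and is positive on the rest of $\hat D$.

Put $\phi_{\tau j}=(g^D_{\tau j}+b_D)_D$. Then $\langle\phi,\pi^D\rangle$ is column $D$ of $R$. The quantity to be minimized therefore equals $g^D_{\tau j}+b_D$. ∎

**Lemma 5.** *Every acyclic and consistent split function is implemented by a sparse objective $F_+$.*

*Proof.* *A convex objective.* For $D'\ne D$, let $\rho_{DD'}=v_{D'}-v_D-\frac12$. These entries are nonzero, and (7) follows from (5) and (6). With $b_D=2v_D+3|v|^2+\frac12$, we get
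$$R=\tfrac12I+v\mathbf 1^T+\mathbf 1v^T+3|v|^2\mathbf 1\mathbf 1^T.$$
This matrix is symmetric, and completing the square gives $z^TRz\ge|z|^2/6$. Take $\phi$ from Lemma 4, and put
$$\psi_{\tau j}=R^{-1/2}\phi_{\tau j},\qquad y^D=\langle\psi,\pi^D\rangle,\qquad G^D_{\tau j}=\psi_{\tau j}^Ty^D.$$
The unique minimizer of $G^D_{\tau j}$ over $\hat D$ is $\tau_D$. Hence $\frac12|\langle\psi,\pi\rangle|^2$ implements $\lambda$.

*Sparsity.* We spread the $d$ coordinates $\psi^k_{\tau j}$ over copies of $\tau$, and add channels that give these copies nearly the same marginal costs.

Besides the main channels $k\in[d]$, introduce *link* channels $s=(\tau,j,k)$ with $k\in[d]$, and *broadcast* channels $(\tau,j)$. Let $a$ be the number of link channels. Replace $\tau$ by $n_0=d+1+a$ copies of equal mass: the *relays* $(\tau,0),\dots,(\tau,d)$, and one *corrector* $(\tau,s)$ for every link channel $s$.

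Choose numbers $\mu^D_{\tau jk}$ such that
$$n_0\psi^k_{\tau j}y^D_k+\mu^D_{\tau j,k+1}-\mu^D_{\tau jk}=\frac{n_0}{d+1}G^D_{\tau j},\qquad k=0,\dots,d,\tag{9}$$
where $\mu^D_{\tau j0}=\mu^D_{\tau j,d+1}=0$ and the first term is absent for $k=0$. The first $d$ equations determine these numbers, and the last follows by summation. For each link channel $s$, choose an array $w^s$ with $\langle w^s,\pi^D\rangle=\mu^D_s$ for all $D$.

Set $c=0$. On choosing $j$, the copies emit as follows.

- Relay $(\tau,0)$ emits $\Lambda^{-1}$ in broadcast $(\tau,j)$ and $\Lambda^3$ in link $(\tau,j,1)$.
- Relay $(\tau,k)$, $k\geq1$, emits $n_0\psi^k_{\tau j}$ in main channel $k$ and $-\Lambda^3$ in link $(\tau,j,k)$. If $k<d$, it also emits $\Lambda^3$ in link $(\tau,j,k+1)$.
- Corrector $(\tau,s)$ emits $-\Lambda^{-2}$ in broadcast $(\tau,j)$ and $n_0\Lambda^{-3}w^s_{\tau j}$ in link $s$.

This objective is sparse. Suppose that all copies of each $\tau$ choose $\tau_D$. Then main channel $k$ carries $y^D_k$. The relays cancel in each link channel $s$, which therefore carries $\Lambda^{-3}\mu^D_s$. Broadcast channel $(\tau,j)$ carries
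$$\frac{m_\tau}{n_0}\big(\Lambda^{-1}-a\Lambda^{-2}\big)1_{\{j=\tau_D\}}.$$
By (9), the marginal costs of $j$ for a relay and for a corrector of $\tau$ are, respectively,
$$\frac{n_0}{d+1}G^D_{\tau j}+O(\Lambda^{-2})\qquad\text{and}\qquad-\frac{m_\tau}{n_0}\Lambda^{-3}1_{\{j=\tau_D\}}+O(\Lambda^{-4}).$$
For large $\Lambda$, both have their unique minimum over $\hat D$ at $\tau_D$. The convex criterion applies to every menu $S$ with $\sigma(S)=D$. ∎

## V. Realization in the Dynamic Model

### A. From Static to Dynamic Problems

Write $\mathbb R^n=X'\oplus X''$ as an orthogonal sum, and let the destinations be distinct unit vectors of $X'$. Give type $\tau$ a skew-symmetric map $\Omega_\tau$ on $X'$ with $e^{\Omega_\tau T}=I$, a linear map $C_\tau:X'\to X''$, and the dynamics
$$\dot x'=\Omega_\tau x'+u',\qquad\dot x''=TC_\tau\Omega_\tau u'+u''.\tag{10}$$
The input matrix is invertible, so the system is controllable. The control $u_{\tau j}(t)=T^{-1}e^{\Omega_\tau t}p_j$, which has $u''=0$, steers $0$ to $p_j$ along
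$$\varphi_{\tau j}(t)=\frac tTe^{\Omega_\tau t}p_j+C_\tau(e^{\Omega_\tau t}-I)p_j.\tag{11}$$
Given arbitrary numbers $c_{\tau j}$, define
$$\bar\varphi(\pi)=\langle\varphi,\pi\rangle,\qquad\mathcal F(\pi)=\langle c,\pi\rangle+\frac q2\big(\bar\varphi(\pi)\mid L\bar\varphi(\pi)\big).$$
When effort is expensive, the agents stay near the paths (11), and the terminal weights can encode $c$. The next lemma shows that the resulting choices are exactly those of the static problem.

**Lemma 6.** *Fix these data, the masses $m_\tau$, pure profiles $f_S$ supported in $S$, and $\epsilon>0$. There are $r,M_{\tau j},\varrho>0$ such that the following holds for every population of these types with $|x^0|\le\varrho$ and with type probabilities within $\varrho$ of the $m_\tau$.*

*i. If $\mathcal F$ satisfies (4), every menu has a unique optimal plan.*

*ii. If $Z+Z^T\prec0$, and $f_S(\tau)$ is always the unique minimizer over $S$ of $c_{\tau j}-q(Z\bar\varphi(f_S)\mid\varphi_{\tau j})$, every menu has a unique equilibrium.*

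*In either case, this plan is not randomized. Each agent of type $\tau$ chooses $j=f_S(\tau)$ and ends within $\epsilon$ of $p_j$.*

*Proof.* *Individual responses.* Choose $\gamma_0$ such that all the numbers $\gamma_{\tau j}=\gamma_0+\frac q2\|\varphi_{\tau j}\|^2-c_{\tau j}$ are positive. For large $r$, set
$$\alpha_{\tau j}=1-\frac{2T\gamma_{\tau j}}r,\qquad M_{\tau j}=\frac{r\alpha_{\tau j}}{T(1-\alpha_{\tau j})}.\tag{12}$$
Below, $y$ ranges over a fixed, sufficiently large ball of $L_2$, and the implied constants do not depend on $r$.

Let $x^0=0$ and $z=p_j^Tx(T)$. Since $|z|\le|x'(T)|\le\sqrt T\|u\|$,
$$\frac r2\|u\|^2+\frac{M_{\tau j}}2|x(T)-p_j|^2\ \ge\ \frac{rz^2}{2T}+\frac{M_{\tau j}}2(1-z)^2\ \ge\ \frac r{2T}-\gamma_{\tau j},$$
with equality at $u=\alpha_{\tau j}u_{\tau j}$. The left side is $r$-strongly convex in $u$. The remaining cost $\frac q2\|x\|^2+q(y\mid x)$ is convex, and its gradient at this control is $O(1)$. The minimizer of the sum is therefore within $O(1/r)$ of this control, both in norm and in value. Thus
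$$V_j(y)=\frac r{2T}-\gamma_0+c_{\tau j}+q(y\mid\varphi_{\tau j})+O(1/r),\qquad\sup_t|x_j(y)-\varphi_{\tau j}|=O(1/r).\tag{13}$$
For fixed $r$, $V_j$ is quadratic and $x_j$ is affine in $(x^0,y)$. So (13) persists for $|x^0|\le\varrho$, if $\varrho\le1/r$ is small enough. Strong convexity also shows that $y\mapsto x_j(y)$ has Lipschitz constant $O(1/r)$.

*The candidate plan.* Fix $S$ and write $f=f_S$. Let $H=L$ in case i and $H=-Z$ in case ii. For large $r$, the map $\bar x\mapsto\mathbb E\,x_{f(\tau)}(H\bar x)$ is a contraction of $L_2$. By (13), its fixed point satisfies $\hat x=\bar\varphi(f)+O(1/r)$. Put $y=H\hat x$. The candidate plan is $j=f(\tau)$, $u=u_j(y)$. Its mean path is $\hat x$, and its terminal errors are $O(1/r)$.

*Case i.* Let $\hat J$ be the cost of the candidate. Consider any plan for $S$, with cost $J$ and mean path $\bar x$. Let $\pi_\tau$ be the law of its destination given the type, and put
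$$\delta=\delta(\pi,f),\qquad\eta^2=\mathbb E\|u-u_j(y)\|^2,\qquad\Delta=\bar\varphi(\pi)-\bar\varphi(f)=O(\delta).$$
Only agents with $j\ne f(\tau)$ contribute to $V_j-V_{f(\tau)}$ and to $x_j-x_{f(\tau)}$. Hence (13) gives
$$\mathbb E[V_j(y)-V_{f(\tau)}(y)]=\langle c,\pi-f\rangle+q(L\bar\varphi(f)\mid\Delta)+O(\delta/r),$$
$$\bar x-\hat x=\Delta+O(\delta/r+\eta).$$
Strong convexity gives $K_j(u)+q(y\mid x)\ge V_j(y)+\frac r2\|u-u_j(y)\|^2$. Substituting in (3), and using $\delta\le1$, we obtain
$$J-\hat J\ge\mathcal F(\pi)-\mathcal F(f)+\frac r2\eta^2-O(\delta/r+\delta\eta+\eta^2).$$
Since $\delta\eta\le\delta/\sqrt r+\sqrt r\,\eta^2$, inequality (4) yields $J-\hat J\ge\frac\kappa2\delta+\frac r4\eta^2$ for large $r$. The candidate is therefore the unique optimal plan.

*Case ii.* By (13), for large $r$ the candidate is the unique best response to $y$, so it is an equilibrium. Uniqueness follows from the monotonicity argument of [19]. If another equilibrium has mean path $\bar x$, adding the two best response inequalities gives $(Z(\bar x-\hat x)\mid\bar x-\hat x)\ge0$. Hence $\bar x=\hat x$, and the plans coincide. ∎

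**Remark 1.** With independent $x^0$ and $\theta$, and $\mathbb P_0$ uniform on the ball of radius $\varrho$, these populations satisfy the distributional assumptions of [1]. Case i also applies to empirical laws. Since the optimal plan is not randomized, it is then the unique exact minimizer of $J_{soc}$. So for all large $N$, each cooperative construction below gives $N$ agents whose exact social optimum has split $\lambda(S)+O(1/N)$ and support $\sigma(S)$ on every menu.

### B. Socially Optimal Splits

We can now prove the characterization announced in the introduction.

**Theorem 7.** *Fix $q,T>0$, $n>6l$ and $Z\in\mathbb R^{n\times n}$. A split function is generated cooperatively, for some population and some destinations in $\mathbb R^n$, if and only if it is*

*i. of random utility type, when $L=0$;*

*ii. acyclic and consistent, when $L\succeq0$ and $L\ne0$;*

*iii. acyclic, when $L$ has a negative eigenvalue.*

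*The destinations can be fixed independently of the split function. The population can be chosen with finitely many controllable types, whose agents all end within a prescribed $\epsilon>0$ of their destinations.*

*Proof.* Necessity is Theorem 2. For sufficiency, by Lemma 6, we only need an $\mathcal F$ that implements $\lambda$.

In case i, take as types the rankings of positive probability, with these probabilities as masses. Let $\Omega_\tau=0$, $C_\tau=0$, and let $c_{\tau j}$ be the rank of $j$. Then $\mathcal F=\langle c,\cdot\rangle$ implements $\lambda$.

In case ii, take the sparse objective $F$ of Lemma 5 and an eigenvalue $\zeta>0$ of $L$. In case iii, take the sparse objective $F$ of Lemma 3 and an eigenvalue $\zeta<0$. Let $\xi$ be a corresponding unit eigenvector. Choose $X'\subseteq\xi^\perp$ with an orthonormal basis $e_{ji},e'_{ji}$, where $j\in[l]$ and $i\in[3]$. Put
$$p_j=(e_{j1}+e_{j2}+e_{j3})/\sqrt3.$$

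Number the channels by positive integers, and give channel $k$ the frequency $\omega_k=2\pi k/T$. For each $(\tau,j)$, assign the at most three channels used by $\phi_{\tau j}$ to distinct indices $i$. If $k$ is assigned to $i$, set
$$\Omega_\tau e_{ji}=\omega_ke'_{ji},\quad\Omega_\tau e'_{ji}=-\omega_ke_{ji},\quad C_\tau e_{ji}=0,\quad C_\tau e'_{ji}=\sqrt3\,\Lambda\phi^k_{\tau j}\,\xi.$$
Both maps vanish on the unassigned planes. By (11),
$$\varphi_{\tau j}(t)=\frac tTe^{\Omega_\tau t}p_j+\Lambda\,\xi\sum_k\phi^k_{\tau j}\sin\omega_kt.$$
The sines are orthogonal with squared norm $T/2$, and $L\xi=\zeta\xi$ is orthogonal to $X'$. Multiplying the static costs $c_{\tau j}$ by $q|\zeta|T\Lambda^2/2$, we obtain
$$\mathcal F=\frac{q|\zeta|T\Lambda^2}2\,F+Q,$$
where $Q$ is a quadratic function that does not depend on $\Lambda$. Since $|Q(\pi)-Q(f_S)|=O(\delta(\pi,f_S))$, the function $\mathcal F$ implements $\lambda$ for large $\Lambda$. ∎

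For $Z=zI$, we have $L=z(z-2)I$. The value $z=1$, for which the agents want to stay near their mean, falls under case iii. The value $z=3.5$ simulated in [1] falls under case ii.

### C. Positive Splits in Dimension Three

For positive split functions, the dimension need not grow with $l$. One may picture sites on a circle on the ground, and a few scouts whose changes of altitude direct the rest of the swarm.

**Theorem 8.** *Fix $q,T>0$, $n\ge3$ and $Z$ with $L\ne0$. Let $\xi$ be a unit eigenvector of $L$ with eigenvalue $\zeta\neq0$. Let the destinations be any $l$ distinct points on the unit circle of a plane $X'\subseteq\xi^\perp$. Then every positive split function is generated cooperatively by a population with finitely many controllable types, whose agents all end within a prescribed $\epsilon>0$ of their destinations.*

*Proof.* Let $\Omega_0$ be the rotation of $X'$ by a right angle. Choose $\nu\in X'$ such that the numbers $a_j=\nu^T\Omega_0p_j$ are distinct, and put $b_j=\nu^Tp_j$. Let $\omega$ be a positive multiple of $2\pi/T$. For $\Omega=\pm\omega\Omega_0$ and $C=\pm\beta\xi\nu^T$, with equal signs, the $X''$-component of (11) is
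$$\beta\,\xi\,[\,a_j\sin\omega t\pm b_j(\cos\omega t-1)\,].\tag{14}$$

*A spanning property.* Write $\operatorname{top}_\succ S$ for the top element of $S$ under a ranking $\succ$. We claim that the functions $S\mapsto a_{\operatorname{top}_\succ S}$ span all functions on the menus of size at least two. This is a form of the signed random utility representation; see [20].

Given such a menu $U$, pick distinct $i,j\in U$. Compare two rankings that list $[l]\setminus U$ first, then $i$ and $j$, and differ only in the order of $i$ and $j$. The difference of their functions is $(a_i-a_j)1_{\{\{i,j\}\subseteq S\subseteq U\}}$. These differences form a triangular system with nonzero diagonal, which proves the claim.

*The population.* Choose $0<\epsilon_0<\min_{S}\min_{j\in S}\lambda_j(S)$, and write
$$\lambda(S)=\epsilon_0\operatorname{unif}(S)+(1-\epsilon_0)\lambda'(S),$$
where $\operatorname{unif}(S)$ is uniform on $S$. Then $\lambda'$ is a positive split function. Let $h$ range over all rules that select an element $h(S)$ of each menu. Give these rules distinct positive multiples $\omega_h$ of $2\pi/T$. There are two kinds of types.

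- The *follower* $h$ has mass $m_h=(1-\epsilon_0)\prod_S\lambda'_{h(S)}(S)$ and costs $\Lambda a_j^2/2$. It uses (14) with $\omega=\omega_h$, $\beta=1$ and the sign $+$.
- The *scouts* $(h,\succ,\pm)$ have equal masses $m_0$, summing to $\epsilon_0$. Their cost for $j$ is $\Lambda^3$ times its rank under $\succ$. They use (14) with $\omega=\omega_h$, $\beta=\Lambda\beta_{h\succ}$ and the indicated sign.

By the spanning property, we can choose the $\beta_{h\succ}$ so that
$$s_h(S):=2m_0\sum_\succ\beta_{h\succ}\,a_{\operatorname{top}_\succ S}=-\frac{2a_{h(S)}}{q\zeta T}\qquad\text{for }|S|\ge2.$$
Let $f_S$ send each scout to $\operatorname{top}_\succ S$ and each follower to $h(S)$. Its split is $\lambda(S)$.

*Verification of (4).* Singleton menus are trivial, so let $|S|\ge2$. The quadratic part of $\mathcal F$ has Lipschitz constant $O(\Lambda^2)$. Moving all scouts to their top elements therefore lowers $\mathcal F$ by at least $\Lambda^3-O(\Lambda^2)$ times the mass moved.

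After this move, the terms in $b_j$ cancel between paired scouts. The scouts then contribute $\Lambda\xi\sum_hs_h(S)\sin\omega_ht$ to the $X''$-component of $\bar\varphi$. By orthogonality, the cross term with a follower $h$ choosing $j$ is, per unit mass,
$$q\zeta\Lambda\frac T2s_h(S)\,a_j=-\Lambda a_{h(S)}a_j.$$
As a function of the followers' profile, $\mathcal F$ is thus
$$\text{constant}+\frac\Lambda2\sum_{h,j}m_h\pi_{hj}\,(a_j-a_{h(S)})^2+Q(\pi),$$
where the quadratic function $Q$ does not depend on $\Lambda$. The $a_j$ are distinct, so (4) holds for large $\Lambda$. Lemma 6 completes the proof. ∎

**Remark 2.** Without a social effect, raising the terminal weights of a destination cannot increase its share [1, Remark 1]. This fails whenever $q>0$, $L\ne0$ and $n\ge3$.

In the last proof, take $l=2$, $p_2=-p_1$ and $a_1=-a_2=1$. Keep one follower type and one pair of scouts at the same frequency. The scouts have total mass $\epsilon_0$, rank $1$ first, and have $\beta=\Lambda\zeta$. The same computation shows that the followers choose the destination that the scouts avoid.

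Now raise $c_{\tau1}$ by $2\Lambda^3$ for the scouts and by $1$ for the followers. With common values of $r$ and $\gamma_0$ in (12), this raises every $M_{\tau1}$ and changes no other parameter. The scouts switch to $p_2$, and the share of $p_1$ rises from $\epsilon_0$ to $1-\epsilon_0$.

### D. The Non-Cooperative Case

**Theorem 9.** *Fix $q,T>0$. A split function is generated non-cooperatively, for some $n$, $Z$, destinations and population, if and only if it is consistent. One can take $n<6l+2^l$ and $Z+Z^T\prec0$, with controllable agents that end within a prescribed $\epsilon>0$ of their destinations.*

*Proof.* Necessity is Theorem 2. Let $\lambda$ be consistent. For distinct bases with $D'\subseteq\hat D$, put $\Sigma_{DD'}=1$ and $\Sigma_{D'D}=-1$. Set all other entries to zero. By (6), this defines a skew-symmetric matrix.

Take $\rho_{DD'}=\Sigma_{DD'}-\frac12$ for $D\ne D'$, and $b=\frac12\mathbf 1$. The off-diagonal entries are nonzero, and both entries compared in (7) equal $\frac12$. The matrix $R=\Sigma+\frac12I$ is invertible, and $R^{-1}+R^{-T}=R^{-1}R^{-T}\succ0$. Let $\phi$ be given by Lemma 4.

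Take $X'$ and the destinations as in Theorem 7, with $X''=\mathbb R^d$ and $Z=-\operatorname{diag}(I,R^{-1})$. Rotate all the planes of $X'$ at frequency $2\pi/T$. Set $C_\tau e'_{j1}=\sqrt3\,\Lambda\phi_{\tau j}$, and let $C_\tau$ vanish on the other basis vectors. The $X''$-component of $\varphi_{\tau j}$ is $\Lambda\phi_{\tau j}\sin(2\pi t/T)$, so
$$-q\big(Z\bar\varphi(\pi^D)\mid\varphi_{\tau j}\big)=\frac{qT\Lambda^2}2\,\phi_{\tau j}^TR^{-1}\langle\phi,\pi^D\rangle+O(1).$$
For large $\Lambda$, case ii of Lemma 6 applies with $c=0$ and $f_S=\pi^{\sigma(S)}$. ∎

## VI. Examples

Three destinations suffice to separate all the classes. In the table, $0<\epsilon<\frac13$.

| | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|
| (a) | $(\epsilon,1-\epsilon,0)$ | $(\frac12,0,\frac12)$ | $(0,\frac12,\frac12)$ | $(1-2\epsilon,\epsilon,\epsilon)$ |
| (b) | $(1,0,0)$ | $(1,0,0)$ | $(0,\frac12,\frac12)$ | $(0,\frac12,\frac12)$ |
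| (c) | $(1,0,0)$ | $(0,0,1)$ | $(0,1,0)$ | $(\frac13,\frac13,\frac13)$ |

In (a), opening a third site that almost nobody visits raises the share of the first from $\epsilon$ to $1-2\epsilon$. No random utility model allows this. By Theorem 8, it is socially optimal for some swarm in $\mathbb R^3$, for any nonzero $L$.

In (b), sites 2 and 3 are used only when both are open. This function is acyclic, because each menu selects the first set that it contains in the list $\{2,3\},\{1\},\{2\},\{3\}$. It violates (E). It can therefore be generated cooperatively, but only if $L$ has a negative eigenvalue, and it cannot be generated non-cooperatively.

In (c), the whole population takes 1 over 2, 2 over 3, and 3 over 1. This function is consistent but has a cycle. Selfish agents can produce it with a unique equilibrium on every menu, but no population generates it cooperatively.

## VII. Conclusion

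For $n>6l$, the split functions of the cooperative model form one of three classes, determined by the sign of $L$. At the level of observed shares, the assumption $L\succeq0$ amounts to the expansion property, and uniquely determined social optima never reveal a cycle. When $L\ne0$ and $n\ge3$, positive shares alone cannot refute social optimality.

Our populations use very many types and widely separated parameter scales. We do not know the smallest dimension in which Theorem 7 holds, or which split functions arise when all agents have the same parameters.
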